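# A Graphical Criterion for the Estimability of Sharp Causal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds on a causal effect can be computed in any discrete causal diagram with hidden variables. They are commonly estimated by solving the same program at an estimated or resampled law, which presupposes that they depend continuously on that law. We determine, for every diagram and every interventional probability, whether this is so for all finite state spaces and all choices of randomized instruments. It is so if and only if no hedge for the effect lies in a district with two or more confounders. Under this condition, identified sets at positive laws are intervals whose endpoints are locally Lipschitz and estimable at the root-$n$ rate. Otherwise, in some design, there is a strictly positive law at which the identified set is disconnected, a bound jumps, and no estimator is locally uniformly consistent. The failure already occurs with four binary variables, when an instrumental variable model is combined with a mediation model. The acceptance rate of a fiducial sampler does not detect it.

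**Keywords:** Fiducial Inference, Hedge, Hidden Variables, Instrumental Variable, Mediation Analysis, Partial Identification

## 1 Introduction

Nonparametric bounds on causal effects go back to Robins (1989) and Manski (1990). Balke and Pearl (1997) obtained sharp bounds in the instrumental variable (IV) model by linear programming. Larger classes of linear problems are described by Sachs et al. (2023) and Bellot (2026b). For an arbitrary discrete diagram, sharp bounds are the values of polynomial programs (Zhang et al., 2022; Duarte et al., 2024).

Much less is known about whether these values can be learned from data. Cui and Hannig (2025) solve a quadratically constrained program at fiducial draws of the observed law. They prove a Bernstein–von Mises theorem under the assumption that the bound is continuously differentiable. Duarte (2026) obtains consistency through the continuous mapping theorem. Kinks in a bound already rule out regular estimation (Hirano and Porter, 2012). A jump is more serious, because it rules out uniform consistency at any rate.

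For point identification, the corresponding structural question has a complete answer: an effect is identified exactly when the diagram contains no *hedge* (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). The sensitivity of identified effects to perturbations has been studied by Schulman and Srivastava (2016) and Bellot (2026a). For bounds, the closest earlier results concern the form of the program. Districts with one confounder impose linear constraints (Zaffalon et al., 2020; Sachs et al., 2026), whereas overlapping confounders can produce nonconvex models (Branciard et al., 2012). Nonconvexity alone does not imply that a given bound is discontinuous. To our knowledge, no necessary and sufficient condition was available.

This paper makes three contributions. First, we give such a condition for every diagram and interventional probability, when variables may have randomized instruments. It characterizes connectedness of identified sets, continuity of the bounds, uniform consistency and root-$n$ estimability simultaneously. Second, we characterize the diagrams in which all counterfactual probabilities have continuous bounds. Third, we combine the two leading examples of Cui and Hannig (2025) and find a jump in the interior of the resulting binary model. The sufficiency of our condition follows from known tools. The main work is its necessity in every diagram, at strictly positive laws.

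Section 2 sets up the framework and Section 3 states the criterion. Section 4 treats mediation with an instrument, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 A general framework

### 2.1 Preliminaries

A *diagram* $G$ consists of a directed acyclic graph on a set $V$ of $d$ observed variables and a family $\mathcal K$ of subsets of $V$. Each $K\in\mathcal K$ is the set of children of a hidden confounder $U_K$. Members of $\mathcal K$ have at least two elements, and none contains another. Any graph with unrestricted hidden variables reduces to this form (Evans, 2016). We fix a topological order of $V$.

A *design* gives each $v\in V$ a finite state space $\mathcal X_v$ and a randomized instrument, acting only on $v$, with a finite set of levels $\mathcal Z_v\ni0$. The choice $\mathcal Z_v=\{0\}$ means that $v$ has no instrument.

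For a configuration $a\in\prod_v\mathcal X_v$, let $f_v(z_v,a)$ be the potential response of $v$ when its instrument is set to $z_v$ and its parents are set as in $a$. In a *model*, these responses are functions of $(U_K:K\ni v)$ and of a private noise. All confounders, noises and instruments are independent. For $R\subset V$ put
$$Q[R](a\mid z)=P\{f_v(z_v,a)=a_v\text{ for all }v\in R\}.$$
This is the law of $R$ when all other variables are set by intervention. The observed law is $q=Q[V]$, and the data consist of $n$ independent observations at each $z$.

Let $\mathcal F$ be the set of observed laws of models, and let $\mathcal F_+$ consist of those with all entries positive. We work on $\mathcal F_+$ because, without positivity, even the bounds for a covariate-adjusted effect can jump.

Fix disjoint sets $X,Y\subset V$. The estimand is $\theta=P(Y_x=y)$, with all instruments at level $0$. For $q\in\mathcal F$, write $\Theta(q)$ for its identified set and $\underline\theta(q),\overline\theta(q)$ for its sharp bounds.

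Every attainable joint law of the potential responses can be attained with confounders of a fixed finite cardinality (Rosset et al., 2018). The attainable pairs $(q,\theta)$ therefore form a compact semialgebraic set. In particular,
$$\{q\in\mathcal F:\Theta(q)\cap I\ne\emptyset\}\ \text{ is compact for every closed } I\subset\mathbb R. \tag{1}$$

### 2.2 Districts and hedges

Join two variables if they share a confounder. A set $R\subset V$ is *connected* if it induces a connected subgraph, and the components of $V$ are the *districts*. A district is *simple* if it contains at most one member of $\mathcal K$. A simple district is thus a single variable or a member of $\mathcal K$.

Let $\bar Y$ consist of $Y$ and all variables with a directed path to $Y$ within $V\setminus X$. Distinct components of $\bar Y$ share no confounder, so
$$\theta=\sum_{a_{\bar Y\setminus Y}}\ \prod_{S\text{ a component of }\bar Y}Q[S](a\mid0),\qquad a_X=x,\quad a_Y=y. \tag{2}$$

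A *hedge for* a connected set $S$ is a connected set $C\supsetneq S$ in which every variable has a directed path to $S$ within $C$. A *hedge for the effect* is a hedge for some component of $\bar Y$. This is the notion of Shpitser and Pearl (2006), in the form used by Akbari et al. (2022).

## 3 Characterization theorems

**Theorem 3.1.** *Fix $G$, $X$ and $Y$. The following are equivalent, where each of (b)–(f) is asserted for every design and all values $x,y$.*

*(a) Every hedge for the effect lies in a simple district.*

*(b) $\Theta(q)$ is an interval for every $q\in\mathcal F_+$.*

*(c) The sharp bounds are continuous on $\mathcal F_+$.*

*(d) The sharp bounds are locally Lipschitz on $\mathcal F_+$.*

*(e) Every point of $\mathcal F_+$ has a neighborhood in $\mathcal F$ on which the sharp bounds have uniformly consistent estimators.*

*(f) Every point of $\mathcal F_+$ has a neighborhood in $\mathcal F$ on which the sharp bounds can be estimated with worst-case mean absolute error $O(n^{-1/2})$.*

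Effects therefore fall into three classes. With no hedge, the effect is identified. With hedges only in simple districts, its bounds are estimable at the parametric rate. In all remaining cases, the following occurs.

**Proposition 3.1.** *Suppose that (a) fails. There are a design, values $x,y$, numbers $c_1<c_2$ and an affine path $(q_s)_{0\le s\le1}$ in $\mathcal F_+$ such that $\Theta(q_0)$ misses $[c_1,c_2]$ and*
$$\underline\theta(q_0)<c_1,\qquad \overline\theta(q_0)>c_2,\qquad \underline\theta(q_s)>c_2\quad\text{for all }s>0.$$

The proof constructs two models with the same observed law. Overlapping confounders restrict every compatible model to finitely many explanations of that law. A hedge makes the effect depend on the explanation, and an arbitrarily small change of the law leaves only one value of the effect.

The construction uses several existing ideas: the parity models of Shpitser and Pearl (2006), additive secret sharing, the consistency checks of multi-prover protocols (Fortnow et al., 1994), and the use of perfect agreement to locate a hidden source (Fritz, 2012). Strict positivity relies on digraphs constructed by Anbalagan et al. (2015).

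**Remark 1.** Condition (a) can be checked in polynomial time. For each component $S$ of $\bar Y$ in a non-simple district, start from that district. Alternately retain the ancestors of $S$ within the current set and the component containing $S$. A hedge exists exactly when this process stabilizes at a set larger than $S$.

The next result covers cross-world estimands. A *counterfactual probability* is the probability of an event determined by the potential responses.

**Theorem 3.2.** *If the members of $\mathcal K$ are pairwise disjoint, then (b)–(f) hold for every counterfactual probability in every design. Otherwise, for each $\eta\in(0,1/2)$, the conclusion of Proposition 3.1 holds for some counterfactual probability, with $c_1=\eta$ and $c_2=1-\eta$.*

## 4 Example: mediation with an instrument

### 4.1 A jump with binary variables

Consider a binary treatment $A$, mediator $M$ and outcome $Y$, with edges $A\to M\to Y$ and $A\to Y$. Only $A$ has an instrument, denoted $Z$. Take $\mathcal K=\{\{A,M\},\{A,Y\}\}$. Equivalently, $Z$ is a valid IV, treatment selection is unrestricted, and
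$$(M_0,M_1)\ \perp\!\!\!\perp\ (Y_{a,m})_{a,m\in\{0,1\}}. \tag{3}$$
Write $Y_a=Y_{a,M_a}$ and $\theta=P(Y_1=1)$. The set $\{A,Y\}$ is a hedge in a non-simple district.

For $c\in[0.34,0.38]$ and small $\delta\ge0$, define $q^{c,\delta}$ by the following table, together with $P(Y=1\mid A=0,M,Z)=0.43$ and $P(Y=1\mid A=1,M=0,Z)=1/2$.

| | $A=0,M=0$ | $A=0,M=1$ | $A=1,M=0$ | $A=M=1,Y=0$ | $A=M=Y=1$ |
|---|---|---|---|---|---|
| $Z=0$ | $\delta$ | $0.76-c-3\delta/2$ | $\delta/2$ | $c$ | $0.24$ |
| $Z=1$ | $0.38-3\delta/2$ | $\delta$ | $\delta/2$ | $0.24$ | $0.38$ |

**Theorem 4.1.** *For every sufficiently small $\delta>0$, these laws are positive and lie in the interior of $\mathcal F$, and there is $c^\circ\in(0.34,0.38]$ such that:*

1. *at $c=c^\circ$, $\underline\theta<0.405$ and the sharp lower bound on $E(Y_1-Y_0)$ is below $-0.02$;*
2. *for $0.34\le c<c^\circ$, $\underline\theta>0.595$ and the sharp lower bound on $E(Y_1-Y_0)$ is above $0.02$.*

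### 4.2 Consequences for the fiducial sampler

The sampler of Cui and Hannig (2025) draws $(V_z^*,\mathbf V_z^*)\sim\operatorname{Dirichlet}(1,\mathbf N_z)$ independently in each arm, where $\mathbf N_z$ is the vector of counts. It accepts the draw if the polytope $\{q:q(\cdot\mid z)\ge\mathbf V_z^*\text{ for all }z\}$ meets $\mathcal F$. It then returns the minimum $l^*$ of $\underline\theta$ over the intersection. The lower confidence limit is the $\alpha$-quantile $l^*_\alpha$ of $l^*$.

**Theorem 4.2.** *Let $Z$ have $2r$ levels. There is a fixed positive law $q$ in the interior of $\mathcal F$, with $\underline\theta(q)<0.405$, under which the acceptance rate tends to one in probability and*
$$\liminf_{n\to\infty}P(l^*_\alpha>0.595)\ge1-2^{-r}/\alpha .$$

This is consistent with the theorems of Cui and Hannig (2025). It shows that their differentiability assumption cannot be dropped even for consistency, and that the acceptance rate does not check it.

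**Remark 2.** Both theorems remain true if (3) is replaced by the pairwise product constraints used in that paper. The proof excludes values of $\theta$ using only $M_0\perp\!\!\!\perp Y_{1,1}$, and its explicit models satisfy (3).

## 5 Discussion

Assuming that two overlapping confounders are independent may shorten the bounds, but it can also destroy their estimability. Merging the confounders in each district that contains a hedge always restores condition (a), at the price of possibly wider bounds.

Projecting a confidence region for $q$, as in Duarte et al. (2024) and Song et al. (2024), retains coverage in every diagram. Near the laws of Proposition 3.1, however, neither its endpoints nor those of any other procedure converge uniformly to the sharp bounds.

Theorem 3.1 quantifies over designs. When (a) fails, it does not assert a jump in each particular design, such as one without instruments. The general construction also uses large state spaces, and its jump may be small. Section 4 shows that a substantial jump can occur with one binary instrument. A classification for prescribed state spaces and instruments remains open.

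# Supplementary Material

## A Proof of Theorem 3.1

We first record the identification argument of Tian and Pearl (2002), with attention to supports. Fix $z$ and nonempty sets $\mathcal B_v\subset\mathcal X_v$, and put $\mathcal B=\prod_v\mathcal B_v$. Call $R$ *regular* if, among configurations with $a_v\in\mathcal B_v$ for all $v\notin R$, we have $Q[R](a\mid z)>0$ exactly when $a\in\mathcal B$.

**Lemma A.1.** *Let $S\subset R$ be connected. If $R$ is regular and contains no hedge for $S$, then $S$ is regular. Moreover, $Q[S]$ on $\mathcal B$ is a fixed rational function, with positive denominators, of $Q[R]$ on $\mathcal B$.*

*Proof.* Suppose $R\ne S$. Since $R$ is not a hedge, one of two reductions applies.

If some variable has no directed path to $S$ within $R$, let $R'$ consist of those that do, including $S$. Then $Q[R']=\sum_{a_{R\setminus R'}}Q[R]$, so $R'$ is regular.

Otherwise $R$ is disconnected. Let $R'$ be the component containing $S$. Kernels factor over components, so on $\mathcal B$
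$$Q[R']=\prod_{v\in R'}\frac{Q[R_{\le v}]}{Q[R_{<v}]},$$
where the kernels of the initial segments $R_{\le v}$ and $R_{<v}$ are marginals of $Q[R]$. Each ratio is positive and sums to one over $a_v\in\mathcal B_v$. Summing in reverse order shows that $Q[R']$ puts all its mass on $\mathcal B$, so $R'$ is regular.

Induction on $|R|$ completes the proof. ∎

*(a) implies (b) and (d).* For $q\in\mathcal F_+$, apply the lemma with $R=V$ and $\mathcal B_v=\mathcal X_v$. A district $D$ has no hedge, so $Q[D]$ is a smooth function $b_D(q)$. A model generates $q$ exactly when all its district kernels equal these functions. By (a), each factor in (2) belonging to a non-simple district is also a smooth function of $q$.

For a simple district, the joint law $p_D$ of its potential responses ranges over a full simplex, independently of the other districts. Both $Q[D]$ and the factors $Q[S]$ with $S\subset D$ are linear in $p_D$. The compatible $p_D$ thus form a polytope $\{p\ge0:A_Dp=b_D(q)\}$ with a fixed matrix $A_D$. By Hoffman (1952), nonempty sets of this form are Lipschitz in their right-hand side, in Hausdorff distance.

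By (2), $\Theta(q)$ is the image of the product of these polytopes under a polynomial whose coefficients are smooth in $q$. This gives (b) and (d).

*(d) implies (f).* Let $\hat q$ be the empirical law and $\tilde q$ a nearest point of $\mathcal F$. Then $\|\tilde q-q\|\le2\|\hat q-q\|$, so $E\|\tilde q-q\|^2=O(1/n)$ uniformly. Evaluate the bounds at $\tilde q$. Locally uniformly in $q$, the point $\tilde q$ leaves a neighborhood on which the bounds are Lipschitz with probability $O(1/n)$. This gives (f).

*(f) implies (e), and (e) implies (c).* The first implication is immediate. For the second, truncate the estimators to $[0,1]$. Their expectations are polynomials in $q$ and converge locally uniformly to the bounds, which are therefore continuous.

Finally, Proposition 3.1 shows that (b) and (c) both fail when (a) fails. ∎

## B Proof of Proposition 3.1

### B.1 Construction of two models

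Among the hedges for the effect in non-simple districts, choose a hedge $C$, for a component $S$ of $\bar Y$, that minimizes the size of $N=C\setminus S$. Make the following choices.

- Let $T$ be the first variable of $N$. It has no parent in $N$.
- For each $u\in N$, choose a child in $C$, and say that $u$ *feeds* it. Following these edges always leads to $S$.
- For each $u\in\bar Y\setminus Y$, choose a child in $\bar Y$, and say that $u$ *reports to* it.
- Choose distinct $K,K'\in\mathcal K$ with $T\in K$, and a variable $W\in K\cap K'$. This is possible because the district of $T$ is not simple. We allow $W=T$.
- Choose a spanning tree of $C$ and one of $S$, each with edges joining variables that share a confounder.

**State space.** All variables have the same finite state space, with three disjoint parts.

- The *ordinary* values are the pairs $(h,g)\in\{-1,1\}^2$. We extend the coordinate functions $h$ and $g$ by zero to all other values.
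- The *signals* are a symbol $\bot$, the elements of $\Gamma=\mathbb F_2^4$, and the strings of length $m=d+1$ over $\mathbb F_2$, $\mathbb F_2^2$ or $\Gamma$.
- The *alarms* form a finite set, depending only on $d$, that is specified in Section B.4.

A value is *settable at* $v$ if it is a signal or if $v\notin N$.

**Hidden variables.** We define two models, indexed by $\beta\in\{0,1\}$. Let $e_1,\dots,e_4$ be the unit vectors of $\Gamma$, and put $J_1=\{e_1,e_2\}$ and $J_0=\{e_3,e_4\}$.

The confounders $U_K$ and $U_{K'}$ carry independent strings $\omega,\omega'\in\Gamma^m$, respectively. In model $\beta$, each is uniform on the strings whose sum lies in $J_\beta$. Write $\sigma=\sum_i\omega_i$ and $\sigma'=\sum_i\omega_i'$, and let $\omega^{(j)}\in\mathbb F_2^m$ list the $j$th coordinates of the $\omega_i$. Define
$$\pi_1(\gamma)=(\gamma_1+\gamma_3,\ \gamma_2+\gamma_4),\qquad \pi_2(\gamma)=(\gamma_1+\gamma_4,\ \gamma_2+\gamma_3),$$
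and apply these maps to strings entrywise. Each maps both $J_0$ and $J_1$ onto $\{(1,0),(0,1)\}$.

Each edge of each tree carries an independent fair sign, stored in a confounder shared by its endpoints. Let $\varepsilon_v$ and $\varepsilon_v'$ be the products of the signs at $v$ in the trees of $C$ and $S$, respectively. Empty products equal one.

**Level zero.** Put
$$H_v=\prod_{u\text{ feeds }v}h(a_u),\qquad G_v=\prod_{u\text{ reports to }v}g(a_u).$$
At level $0$, a variable $v\in N$ with $H_v=0$ outputs $\bot$. In every other case, $v$ outputs an ordinary value $(h,g)$. It draws $h$ with mean
$$\mu_v=\begin{cases}0,&v\notin C,\\ (1-\beta)\varepsilon_T,&v=T,\\ \varepsilon_vH_v,&v\in N\setminus\{T\},\\ (\varepsilon_vH_v+\beta\varepsilon_v'H_v^2)/2,&v\in S.\end{cases}$$
It then draws $g$ with mean $hG_v/2$ if $v\in S$, and with mean $G_v/2$ otherwise.

**Other levels.** At the following instrument levels, a variable ignores its parents.

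- **(L1)** For each value settable at $v$, there is a level at which $v$ outputs that value.
- **(L2)** For $v\in K$, $i\le m$ and each map $\psi$ from $\Gamma$ to the values settable at $v$, there is a level $(i,\psi)$ with output $\psi(\omega_i)$. Variables in $K'$ have corresponding levels for $\omega'$.
- **(L3)** $T$ has levels with outputs $\pi_1(\omega)$ and $\pi_2(\omega)$. The variable $W$ has a level with output $\pi_1(\omega')$. It has another at which it outputs $\omega+\omega'$ if $\sigma=\sigma'$, and $\bot$ otherwise.
- **(L4)** For $j\le4$ and each ordinary $t$, $T$ has a level $(j,t)$ at which it outputs either $t$ or $\omega^{(j)}$. If $e_j\in J_\beta$, it outputs $t$ exactly when $\sigma=e_j$. If $e_j\notin J_\beta$, it uses a private coin to output $t$ with probability $\{1+(1-2\beta)h(t)\varepsilon_T\}/2$.
- **(L5)** $T$ has a level at which it outputs $\omega^{(1)}$ if $\sigma=e_1$ and a private event of probability $\kappa\in[0,1]$ occurs. Otherwise it outputs $\bot$.

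In (L4), both models output a string with probability $1/2$, and its entries sum to zero. Write $Q^\beta$ for the kernels of model $\beta$, and $q^\kappa$ for the observed law of model $1$. This law is affine in $\kappa$.

### B.2 The same observed law and different effects

**Lemma B.1.** *Let $\kappa=0$. Then $Q^0[R]=Q^1[R]$ whenever $C\subset R$ or $S\not\subset R$. In particular, both models generate $q^0$.*

*Proof.* Fix $a$ and $z$, and condition on the signs. First consider the variables at nonzero levels. Since $m>d$, some index $i^\circ$ is used by no level of type (L2). The entries of $\omega,\omega'$ outside $i^\circ$ are uniform and independent of $(\sigma,\sigma')$.

Given those entries, an output of $T$ under (L3) or (L4) is determined by one bit. This bit records $\pi_1(\sigma)$, or $\pi_2(\sigma)$, or whether the output is $t$. It is either a function of $\sigma$ or a private coin. An output of $W$ under (L3) is determined by $\pi_1(\sigma')$ or by whether $\sigma=\sigma'$. That bit is fair and independent of $\sigma$. If $T=W$, at most one of the two bits is used.

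The outputs are thus the same functions of independent variables in both models. Only the bias of the bit in (L4) can differ. There, $t$ has probability $\{1+\lambda h(t)\varepsilon_T\}/2$, with $\lambda=0$ if $e_j\in J_\beta$ and $\lambda=1-2\beta$ otherwise. When $T$ is at level $0$, put $\lambda=1-\beta$. At each of these levels,
$$\beta+\lambda\ \text{ is the same in both models.} \tag{B.1}$$

Now multiply by the conditional probabilities of the variables at level $0$, expand, and average over the signs. A product $\prod_{v\in B}\varepsilon_v$ has mean zero unless $B$ is empty or equals $C$, in which cases it equals one. The same holds for $\varepsilon'$ and $S$. Each $u\in N$ feeds exactly one variable, so $h(a_u)$ appears twice in the term indexed by $C$. Hence
$$Q^\beta[R](a\mid z)=w\,\Big\{1+2^{-|S|}(\beta I+\lambda I')\prod_{v\in S}h(a_v)\Big\}, \tag{B.2}$$
where $w=w(R,a,z)\ge0$ does not depend on $\beta$, and $I,I'$ are indicators:

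- $I=1$ if $S\subset R$, all of $S$ is at level $0$, and every variable feeding $S$ is ordinary;
- $I'=1$ if $C\subset R$, all of $C\setminus\{T\}$ is at level $0$, $T$ is at level $0$ or in (L4), and all of $N$ is ordinary.

If $S\not\subset R$, both indicators vanish. Suppose that $C\subset R$ and $w>0$. Clearly $I'\le I$. A variable of $N\setminus\{T\}$ is ordinary only if it is at level $0$ and its feeders are ordinary, and $T$ is ordinary only at level $0$ or in (L4). Tracing the feeding edges backwards from $S$ shows that $I=1$ implies $I'=1$. The claim now follows from (B.1). ∎

**Lemma B.2.** *Let $x$ have ordinary entries. For some $y$, the effects in the two models satisfy $\theta^0<\theta^1$.*

*Proof.* Apply (B.2) with $R=\bar Y$ and $z=0$. Here $I'=0$, because the connected set $C\supsetneq S$ cannot lie in $\bar Y$. After summing over the $g$ coordinates, the $h$ coordinates have the law $2^{-|\bar Y|}(1+\beta2^{-|S|}\prod_{v\in S}h_v)$.

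By the definition of the reporting edges, $\prod_{v\in Y}g_v$ equals $\prod_{v\in S}h_v$ times $|\bar Y|$ independent signs of mean $1/2$. Its expectation is $\beta2^{-|S|-|\bar Y|}$. The two laws of $Y_x$ therefore differ. ∎

### B.3 The identified set is finite

**Lemma B.3.** *There is a finite set containing $\Theta(q^\kappa)$ for every $\kappa$. For $\kappa>0$, $\Theta(q^\kappa)=\{\theta^1\}$.*

*Proof.* Consider an arbitrary model generating $q^\kappa$, with responses $f_v$ and kernels $Q$. Equalities of random variables and events are understood almost surely. We first note that
$$Q[R](a\mid z)=Q^1[R](a\mid z)\quad\text{if } a_v \text{ is settable for all } v\notin R. \tag{B.3}$$
Indeed, put the variables outside $R$ at the corresponding levels (L1). The law $q^\kappa(\cdot\mid z)$ is then supported on configurations that agree with $a$ outside $R$. On those configurations $Q[R]\ge q^\kappa$, and both have total mass one, so they are equal. The same applies to $Q^1[R]$.

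In Steps 1–3, all coordinates of $a$ are settable.

*Step 1: recovering the strings.* Let $v$ be the last variable of $K$, and define $\omega_i(a)=f_v((i,\mathrm{id}),a)$. By (B.3), it is uniform on $\Gamma$. For $u\in K\setminus\{v\}$, the response of $u$ does not depend on $a_v$. Thus (B.3) with $R=\{u,v\}$ gives
$$P\{f_u((i,\psi),a)=a_u,\ \omega_i(a)=\gamma\}=\tfrac14\,1\{\psi(\gamma)=a_u\},$$
and hence
$$\{f_u((i,\psi),a)=a_u\}=\{\psi(\omega_i(a))=a_u\}. \tag{B.4}$$

Let $a'$ be a settable configuration differing from $a$ only at $u$. Let $\psi$ send $\gamma$ to $a_u$ and everything else to $a'_u$. The response of $u$ is the same at $a$ and $a'$, and by (B.3) it takes only these two values. Applying (B.4) at both configurations gives $\{\omega_i(a)=\gamma\}=\{\omega_i(a')=\gamma\}$. Thus $\omega(a)$ does not depend on $a_K$.

Varying $a_u$ in (B.4) now yields
$$f_u((i,\psi),a)=\psi(\omega_i(a)). \tag{B.5}$$
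This also holds for $v$ itself. To see it, apply (B.3) to $\{u,v\}$ with $u$ at a level whose map sends only $\gamma$ to $a_u$. It shows that $f_v((i,\psi),a)=\psi(\gamma)$ on $\{\omega_i(a)=\gamma\}$.

By (B.5), for each $u\in K$, the string $\omega(a)$ is a function of the hidden variables seen by $u$. A function of each of several subfamilies of an independent family is a function of their intersection, as follows by taking successive conditional expectations. The only hidden variable seen by all of $K$ is $U_K$. So $\omega(a)$ is a function of $U_K$.

The same construction for $K'$ gives $\omega'(a)$, a function of $U_{K'}$. The two strings are therefore independent.

*Step 2: every string output in (L3)–(L5) is correct.* Fix one of the levels of $T$ that concern $\omega$, a string $o$, an index $i$ and $\gamma\in\Gamma$. Put some $u\in K\setminus\{T\}$ at a level $(i,\psi)$ where $\psi$ sends only $\gamma$ to $a_u$. Apply (B.3) to $\{T,u\}$, at the configuration obtained by replacing $a_T$ with $o$. This replacement changes neither $\omega(a)$ nor the response of $T$.

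It follows that $P\{f_T(z_T,a)=o,\ \omega_i(a)=\gamma\}$ has the same value as in model $1$. It vanishes unless $o_i$ is the prescribed function of $\gamma$. As $i$ is arbitrary, a string output by $T$ equals the prescribed string $\pi_1(\omega(a))$, $\pi_2(\omega(a))$ or $\omega(a)^{(j)}$.

For the two levels of $W$, apply the same argument to $\{W,u,u'\}$, where $u\in K\setminus K'$ and $u'\in K'\setminus K$. Replacing $a_W$ changes neither string, because $W\in K\cap K'$.

*Step 3: only two laws of the sum are possible.* Let $\sigma,\sigma'$ be the sums of $\omega(a),\omega'(a)$. By Step 2 and (B.3):

- $\pi_1(\sigma)$, $\pi_2(\sigma)$ and $\pi_1(\sigma')$ are uniform on $\{(1,0),(0,1)\}$;
- $P(\sigma=\sigma')\ge1/2$;
- $P(\sigma_j=0)\ge1/2$ for $j=1,\dots,4$.

Every atom of $\sigma'$ has mass at most $1/2$. Independence and the second property force it to have mass $1/2$ at each point of the support of $\sigma$. Therefore $\sigma$ is uniform on two points $p,p'$, with $\pi_1(p)=(1,0)$ and $\pi_1(p')=(0,1)$.

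By the third property, $p$ and $p'$ have no nonzero coordinate in common. Since $p_2=p_4$ and $p_2'+p_4'=1$, we get $p_2=p_4=0$. Similarly $p_1'=p_3'=0$. Thus $p\in\{e_1,e_3\}$ and $p'\in\{e_2,e_4\}$. The condition $\pi_2(p)\ne\pi_2(p')$ leaves $\{p,p'\}=J_b$ for some $b=b(a)\in\{0,1\}$. If $\kappa>0$, then (L5) gives $P(\sigma_1=1)>0$, so $b=1$.

Let $e_j\in J_b$. At level $(j,t)$, the event that $T$ does not output $t$ has probability $1/2$. It is contained in $\{\sigma_j=0\}$, which also has probability $1/2$. So $T$ outputs $t$ exactly when $\sigma=e_j$, and
$$\sum_{j:\,e_j\in J_b}1\{f_T((j,t),a)=t\}=1. \tag{B.6}$$
Every value is settable at every parent of $T$. Hence, for every configuration $a$, settable or not, (B.6) holds for some $b$, and for $b=1$ if $\kappa>0$.

*Step 4: determining the effect.* Let $S'$ be any component of $\bar Y$, and put $R=S'\cup(N\setminus\{T\})$. We claim that, whenever $a$ is ordinary outside $R$,
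$$Q[R](a\mid0)\in\{Q^0[R](a\mid0),\ Q^1[R](a\mid0)\}, \tag{B.7}$$
with the second value if $\kappa>0$.

If $T\in R$, this is (B.3). Otherwise, (B.6) with $t=a_T$ writes $Q[R](a\mid0)$ as the sum of $Q[R\cup\{T\}]$ at two levels of $T$. Since $R\cup\{T\}\supset N$, these two terms agree with model $1$ by (B.3). They do not involve $\kappa$, so they also agree with model $0$ by Lemma B.1. Model $b$ itself satisfies (B.6). The sum is therefore $Q^b[R](a\mid0)$, proving (B.7).

Take $\mathcal B_v$ to be the ordinary values. In both models, ordinary parents produce ordinary outputs at level $0$, and (B.2) is positive on $\mathcal B$. By (B.7), $R$ is regular in the arbitrary model too.

The set $R$ contains no hedge $C'$ for $S'$. Such a hedge would meet $N$, so it would lie in the same non-simple district as $C$. It would also satisfy $|C'\setminus S'|<|N|$, contrary to minimality.

By Lemma A.1, every component $S'$ is regular, and $Q[S']$ on $\mathcal B$ is determined by the finitely many choices in (B.7). Regularity and induction along the topological order show that only ordinary configurations contribute to (2). Thus $\theta$ is determined by those choices. When $\kappa>0$, they all agree with model $1$. ∎

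### B.4 Removing the zero cells

Independent noise at each variable need not preserve the equality of the two observed laws. It can make the feeders of $S$ ordinary while the rest of $N$ is not, so that $I\ne I'$ in (B.2). We use a perturbation that prevents this.

Anbalagan et al. (2015) prove that, for all $k$ and $l$, there is a finite digraph with no directed cycle of length less than $k$ in which every set of at most $l$ vertices has a common in-neighbor. Reverse its edges and take its vertices as the alarms. We may then assume that:

- every set of at most $d^2$ alarms has a common out-neighbor;
- there is no closed directed walk of length between $1$ and $d^2$.

**Lemma B.4.** *For $\delta\in(0,1)$, the models can be modified so that their observed laws are strictly positive and coincide when $\kappa=0$. The law of model $1$ remains affine in $\kappa$. The laws and effects change by $O(\delta)$, uniformly in $\kappa$.*

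*Proof.* Each variable outside $C$ independently outputs a uniform value with probability $\delta$.

Each edge of the tree of $C$ receives an independent *label*, stored in the same confounder as its sign. The label is blank with probability $1-\delta$, and otherwise it is a uniform configuration of $C$. A variable $v\in C$ follows the first applicable rule.

1. If all its edges have the same nonblank label $\ell$, and its feeders have the values listed in $\ell$, it outputs $\ell_v$.
2. If one of its edges is nonblank, or one of its feeders shows an alarm, it outputs an alarm. This is a fixed common out-neighbor of all alarms in its labels and at its feeders, of which there are at most $d^2$.
3. It acts as in Section B.1.

Any configuration can arise by giving every edge the corresponding label and randomizing all variables outside $C$. The laws are therefore positive. If all labels are blank, no variable of $N$ outputs an alarm, and all of $C$ follows rule 3. This proves the $O(\delta)$ assertion. Affinity in $\kappa$ is unaffected.

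We claim that if some label is nonblank, then some variable of $S$ does not follow rule 3. Suppose otherwise, so that all edges at $S$ are blank.

For each nonblank label $\ell$ that is present, connectedness of the tree gives a variable $u\in N$ with one edge labeled $\ell$ and another not labeled $\ell$. It follows rule 2. Follow the feeding edges from $u$ to the first variable that does not follow rule 2. There is one, since the path ends in $S$. One of its feeders shows an alarm, so it follows rule 1, with a label $\ell'$ containing that alarm. By rule 2, this alarm can be reached from every alarm in $\ell$ by a directed walk of length between $1$ and $d$.

Fewer than $d$ labels are present, so the map $\ell\mapsto\ell'$ has a cycle of length less than $d$. Concatenating the walks along this cycle gives a closed walk of positive length at most $d^2$. This contradiction proves the claim.

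Now let $\kappa=0$. Condition on the labels and on the added randomization outside $C$. The probability of a configuration $a$ is $Q^\beta[R](a\mid z)$ times an indicator that does not depend on $\beta$. Here $R$ is the set of variables acting as in Section B.1 at $a$. Suppose that $a$ has positive conditional probability in either model. Then $C\subset R$ if all labels are blank, and $S\not\subset R$ otherwise. Lemma B.1 gives equality in both cases. ∎

### B.5 Completion of the proof

By Lemmas B.2 and B.3, we can choose $\theta^0<c_1<c_2<\theta^1$ so that every $\Theta(q^\kappa)$ misses $[c_1,c_2]$. Also, $\Theta(q^1)$ misses $[0,c_2]$.

Let $\tilde q^\kappa$ be the law of model $1$ after the modification in Lemma B.4. By (1) and compactness of the path, both properties persist for small $\delta$. Take $\delta$ small enough that the modified effects also lie below $c_1$ in model $0$ and above $c_2$ in model $1$.

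The set $\{\kappa:\underline\theta(\tilde q^\kappa)\le c_1\}$ is closed by (1). It contains $0$, because model $0$ generates $\tilde q^0$, and it does not contain $1$. Let $\kappa^\circ<1$ be its maximum. The path
$$q_s=\tilde q^{\,\kappa^\circ+s(1-\kappa^\circ)},\qquad 0\le s\le1,$$
has all the required properties. ∎

## C Proof of Theorem 3.2

If the members of $\mathcal K$ are disjoint, every district is simple. A counterfactual probability is then a polynomial in the laws $p_D$, and the arguments of Section A apply.

Otherwise, choose overlapping $K,K'$ and any $T\in K$. Use the levels (L1)–(L5), with every value settable and with $\varepsilon_T$ replaced by $0$. Let every variable output $\bot$ at level $0$. The first part of the proof of Lemma B.1 shows that $Q^0[R]=Q^1[R]$ for every $R$ when $\kappa=0$.

Fix $a$ and take as the estimand
$$P\Big\{\sum_{i=1}^m f_T((i,\mathrm{id}),a)\in J_1\Big\},$$
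where the event fails if a summand is outside $\Gamma$. This equals $\beta$ in model $\beta$. Steps 1–3 of Lemma B.3 show that it is $0$ or $1$ in every compatible model, and $1$ when $\kappa>0$.

Let each variable independently output a uniform value with probability $\delta$. The laws become positive, and they still coincide at $\kappa=0$ because all kernels agree. Property (1) holds for this estimand too, so Section B.5 applies with $[c_1,c_2]=[\eta,1-\eta]$. ∎

## D Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* First let $\delta=0$. In any compatible model, units with $M_0=z$ are treated in arm $z$. All treated units have $M=1$, so $M_1=1$ almost surely and $Y_1=Y_{1,1}$ is independent of $M_0$. With $\rho=P(M_0=1)$, the table gives
$$(1-\rho)\theta\le0.24,\qquad \rho(1-\theta)\le0.24,\qquad (1-\rho)(1-\theta)\le c.$$
Weighting the first two inequalities by $1-\theta$ and $\theta$ gives $\theta(1-\theta)\le0.24$. Thus $\theta\notin(0.4,0.6)$. Adding the last two gives $\theta\ge0.76-c$, which forces $\theta\ge0.6$ at $c=0.34$.

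By (1), for small $\delta$, every $\Theta(q^{c,\delta})$ misses $[0.405,0.595]$, and $\Theta(q^{0.34,\delta})$ misses $[0,0.595]$.

We next construct compatible models. Take independent Bernoulli potential outcomes with
$$EM_0=EY_{1,1}=p,\qquad EM_1=1-\delta,\qquad EY_{1,0}=1/2,\qquad EY_{0,m}=0.43.$$
In arm $z$, select treatment as follows.

- Treat units with $M_1=0$ with probability $1/2$.
- Leave units with $M_1=1$ and $M_0=z$ untreated with the probability that makes $P(A=0,M=z\mid z)=\delta$. This probability is positive and $O(\delta)$.
- Treat the remaining units with probabilities, depending on $Y_1$, that match the last two columns of the table.

For small $\delta>0$, all these probabilities lie in $(0,1)$, provided that at $\delta=0$
$$P(M_0=z,Y_1=y)<q^{c,0}(A=1,M=1,Y=y\mid z)<P(Y_1=y)\quad\text{for all }y,z.$$
Since $0.39\cdot0.61=0.2379$ and $0.61^2=0.3721$, these inequalities hold for $p=0.61$ and every $c\in[0.34,0.38]$. They also hold for $p=0.39$ and $c=0.38$.

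In these models, $(M_0,Y_0,M_1,Y_1)$ has full support. Small changes of the treatment probabilities can therefore move mass between any treated cell and any untreated cell, separately in each arm. Each model thus generates a neighborhood of its observed law without changing $\theta$. This proves that the laws are interior.

Let $c^\circ$ be the least $c$ with $\underline\theta(q^{c,\delta})\le0.405$. It exists by (1) and exceeds $0.34$. This gives the assertions about $\underline\theta$.

At $c^\circ$, take a model with $\theta<0.405$. Replace the $Y_{0,m}$ by fresh independent Bernoulli$(0.43)$ variables, keeping all treatment choices. The observed law is unchanged, and $E(Y_1-Y_0)<-0.025$.

For $c<c^\circ$, every compatible model satisfies
$$P(Y_0=0)\ge q^{c,\delta}(A=0,M=1,Y=0\mid0)+q^{c,\delta}(A=0,M=0,Y=0\mid1)\ge0.57\cdot0.75.$$
Therefore $E(Y_1-Y_0)>0.595-0.5725=0.0225$. ∎

*Proof of Theorem 4.2.* Fix a small $\delta>0$. Choose a convex open neighborhood $\mathcal N$ of the segment $\{q^{c,\delta}\}$, consisting of positive laws whose identified sets miss $[0.405,0.595]$. Shrink it so that all its laws are generated by the potential outcomes with $p=0.61$.

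The set $\mathcal L=\{q\in\mathcal F:\underline\theta(q)\le0.405\}$ is closed and semialgebraic. It contains $q^{0.38,\delta}$ in its interior and does not contain $q^{0.34,\delta}$. The boundary of its interior separates $\mathcal N$, so that boundary has codimension one. At a generic point $q^\circ\in\mathcal N$ of this boundary, $\mathcal L$ is locally one closed side of a smooth hypersurface.

Let $q$ consist of $r$ copies of the two arms of $q^\circ$. Duplicating arms does not change the identified set, so $\underline\theta(q)<0.405$. Every law in $\mathcal N^r$ is generated by the potential outcomes with $p=0.61$. Hence $q$ is interior.

Consider the joint randomness of the data and of one proposed draw. The $r$ polytopes belonging to the pairs of arms are independent and have diameter $O_P(1/n)$. By the multinomial and Dirichlet central limit theorems (Cui and Hannig, 2025, Lemma 3.1), their locations, centered at $q^\circ$ and multiplied by $\sqrt n$, converge to centered normal laws. These are nondegenerate on the tangent space of the product of simplices.

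Consequently, all the polytopes lie in $\mathcal N$ with probability tending to one, so the acceptance rate tends to one in probability. Each polytope meets $\mathcal L$ with probability tending to $1/2$.

When all of them lie in $\mathcal N$, the event $l^*\le0.595$ requires every one to meet $\mathcal L$. Writing $P^*$ for fiducial probability given the data, we obtain
$$\limsup_{n\to\infty}E\,P^*(l^*\le0.595)\le2^{-r}.$$
Finally, $l^*_\alpha\le0.595$ implies $P^*(l^*\le0.595)\ge\alpha$. Markov's inequality completes the proof. ∎
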